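# Injectivity of Continuous Generative Neural Networks: An Undecidable Problem in Two Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we ask whether the injectivity of a continuous generative neural network (CGNN) can be decided from its weights. With the leaky ReLU and the Haar wavelet it can, as for discrete networks. We prove that it cannot for any compactly supported orthonormal wavelet with at least two vanishing moments, hence for any other Daubechies wavelet. This holds for one fixed architecture with two layers, two hidden channels and rational weights, even on a bounded latent set. More precisely, along a segment of biases, the set where injectivity fails can be any recursively enumerable union of closed rational intervals. For instance, there is a CGNN that is injective exactly when its bias parameter is irrational. As an application to inverse problems, we show that existence and uniqueness are undecidable for inpainting with a bi-Lipschitz CGNN prior, and that uniqueness implies no prescribed modulus of stability.

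**Keywords:** Neural networks, Generative models, Injective networks, Inverse problems, Wavelets, Hilbert's tenth problem

## 1 Introduction

Ill-posed inverse problems are often regularized by assuming that the unknown lies in the range of a generative model [3]. If the generator is injective and regular, this range is a finite-dimensional manifold, on which Lipschitz stability estimates are available [1]. Injectivity has therefore been studied for several architectures, including ReLU networks [18] and neural operators [7].

Continuous generative neural networks (CGNNs) were introduced for this purpose by Alberti, Santacesaria and Sciutto [2]. Their layers act on the spaces of a multi-resolution analysis (MRA), and each activation is followed by an orthogonal projection. The main theorem of [2] gives a sufficient condition for injectivity, which can be tested after training by computing one determinant per layer. The condition is not necessary, and it is natural to ask for an exact test. For discrete networks with piecewise linear activations such a test exists, since one can compare all pairs of linear pieces. It may be expensive: Froese, Grillo and Skutella [6] proved that the problem is coNP-complete for one ReLU layer.

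The main result of this paper (Section 3) is that no exact test exists for CGNNs. We use the leaky ReLU, as in the experiments of [2], and any compactly supported orthonormal wavelet with at least two vanishing moments. Injectivity is then undecidable for the shallowest CGNN that contains a convolution. The filters can be fixed, and only the first bias needs to vary. The cause is the projection after the activation: the simplified architecture of [2], which applies the activation to the coefficients, is piecewise affine (Section 2).

To our knowledge, undecidability of injectivity has not been shown before for a feedforward architecture with a standard activation. The related verification problem is NP-complete for ReLU networks [14]. For a family of activations including the sigmoid, it is equivalent to Tarski's open problem on the real exponential [12]. Earlier undecidability results use an unbounded resource, such as iteration of the network [4, 20] or a periodic function evaluated at arbitrarily large arguments [8, 19]. Here the activation is monotone and piecewise linear, the network is applied once, and its weights and inputs stay in a bounded set.

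Our second result (Section 4) concerns generators that do pass the test of [2]. For inpainting with such a prior, existence and uniqueness of the solution are both undecidable. Moreover, uniqueness may hold while stability is worse than any modulus given in advance. For a piecewise affine generator, by contrast, uniqueness always gives Lipschitz stability.

The proofs (Section 5) use the self-similarity of the scaling function to single out the integers by finitely many equations, and then apply the negative solution of Hilbert's tenth problem. It is known that sufficiently irregular continuous functions define the integers over the real field; see Hieronymi and Walsberg [9]. Those definitions allow arbitrary quantifiers and real parameters, whereas we need an existential definition with rational coefficients. Undecidable properties of self-affine sets are also known [13], but there the iterated function system is the input, while our wavelet is fixed.

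## 2 Architecture of CGNNs

We recall the one-dimensional architecture of [2] with stride $\frac12$, written in terms of scaling coefficients. Throughout, $s_+=\max(s,0)$, and the activation is the leaky ReLU
$$\sigma(s)=s_+-a(-s)_+,\qquad 0<a<1.$$

**The spaces.** Let $\{V_j\}$ be an MRA of $L^2(\mathbb R)$ with a real, compactly supported scaling function $\phi$, normalized by $\int\phi=1$. The functions $\phi_{j,m}=2^{j/2}\phi(2^j\cdot-m)$ form an orthonormal basis of $V_j$. We use the following standard facts [5, Chapters 5–6]. After an integer translation,
$$\phi(x)=\sum_{i=0}^q h_i\,\phi(2x-i),\qquad h_0h_q\ne0, \tag{1}$$
and $[0,q]$ is the smallest closed interval supporting $\phi$. Moreover $\sum_m\phi(x-m)=1$ a.e., and $h(\zeta)=\sum h_i\zeta^i$ satisfies
$$h(\zeta)h(\zeta^{-1})+h(-\zeta)h(-\zeta^{-1})=4. \tag{2}$$
All signals below are finite sums $\sum u_m\phi_{j,m}$. We identify such a signal with the sequence $u$ and with the Laurent polynomial $u(\zeta)=\sum u_m\zeta^m$.

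**The nonlinearities.** Each channel is transformed by $f\mapsto P_{V_j}\sigma(f)$. Since $\sigma$ is positively homogeneous, this map has the same expression $\Sigma$ at all scales:
$$(\Sigma u)_m=\int_0^q\sigma\Big(\sum_{|i|<q}u_{m+i}\,\phi(x-i)\Big)\phi(x)\,dx. \tag{3}$$
The map $\Sigma$ is $1$-Lipschitz in $\ell^2$, commutes with shifts, and enlarges supports by at most $q-1$ on each side. Furthermore,
$$\Sigma u-\Sigma(-u)=(1+a)u, \tag{4}$$
$$\Sigma(u+u')=\Sigma u+\Sigma u'\quad\text{if }\operatorname{dist}(\operatorname{supp}u,\operatorname{supp}u')\ge q, \tag{5}$$
$$\langle\Sigma u-\Sigma u',u-u'\rangle\ge a\|u-u'\|_2^2. \tag{6}$$
Indeed, (4) and (6) follow from the corresponding pointwise properties of $\sigma$, and in (5) the two functions have essentially disjoint supports. By (6), $\Sigma$ is injective. This monotonicity argument is classical for band-limited signals [16].

**The fully connected layer.** A network with $L$ layers has $c_l=2^{L-l}$ channels at scale $j_l=j_1+l-1$. Its first map is $\Psi_1z=Fz+b$, where $F\colon\mathbb R^S\to(V_{j_1})^{c_1}$ is linear.

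**The convolutional layers.** For $l\ge2$, the channels are convolved with filters in $V_{j_l}$, summed, and projected onto $V_{j_l}$. Let the polynomials $d^l_{i,k}(\zeta)$ represent the filters. By [2, Lemma 1], the resulting map is
$$(\tilde\Psi_lu)^k(\zeta)=2^{-j_{l-1}/2}\,\eta(\zeta)\sum_{i=1}^{c_{l-1}}d^l_{i,k}(\zeta)\,u^i(\zeta^2)+b^l_k(\zeta),\qquad k=1,\dots,c_l, \tag{7}$$
where $u^i$ is the $i$-th channel and $\eta_r=\iint\phi(t)\phi(s)\phi(s-2t+r)\,ds\,dt$. The partition of unity gives $\sum_r\eta_r=1$. Hence $\eta\ne0$, and multiplication by $\eta(\zeta)$ is injective.

**Summing up.** The generator is
$$G=\Sigma\circ\tilde\Psi_L\circ\dots\circ\Sigma\circ\tilde\Psi_2\circ\Sigma\circ\Psi_1\colon\mathbb R^S\to V_{j_L}.$$
For $L=2$ there are only two filters, $d_1$ and $d_2$. The *determinant condition* of [2, Hypothesis 2] then asks that their coefficients of degrees $0$ and $1$ form an invertible $2\times2$ matrix.

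**A simple example: the Haar case.** If $\phi=\mathbb 1_{[0,1]}$, then $(\Sigma u)_m=\sigma(u_m)$, so $G$ is piecewise affine. For any wavelet, the same is true of the simplified architecture of [2] and of its implementation by finitely many upsampling steps. In these three cases $G(z)$ is semialgebraic in $z$ and the weights. By Tarski's theorem [21], the injective networks of a given size form a semialgebraic set, and injectivity is decidable whenever the coefficients involved are algebraic.

## 3 Undecidability of injectivity

We work under two assumptions.

**Assumptions on the scaling spaces.**

**Hypothesis 1.** The function $\phi$ is bounded, and there is $\mu\in\mathbb R$ such that
$$\sum_{m\in\mathbb Z}m\,\phi(x-m)=x-\mu\qquad\text{for a.e. }x. \tag{8}$$

Identity (8) holds when the wavelet has at least two vanishing moments. In particular, Hypothesis 1 covers every Daubechies wavelet except Haar. It implies $q\ge2$, because $q=1$ forces $\phi=\mathbb 1_{[0,1]}$. We make no arithmetic assumption on $\mu$ or on the $h_i$.

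**Assumptions on the nonlinearity.**

**Hypothesis 2.** The slope $a\in(0,1)$ is rational.

**The undecidability theorem.** A *pencil* is a family of CGNNs $(G_\varepsilon)_{\varepsilon\in[0,1]}$ that differ only in the first bias,
$$b=b'+\varepsilon b'',$$
where $b'$, $b''$, $F$, the filters and the other biases all have rational coefficients. A set $A\subset[0,1]$ is *enumerable* if it is the union of a recursively enumerable family of intervals $[r,r']$ with rational endpoints $r\le r'$. We write $B=[-1,1]^S$.

**Theorem 1.** *Assume Hypotheses 1 and 2. Let $L\ge2$, $j_1\in\mathbb Z$, and let $A\subset[0,1]$ be enumerable. There is a pencil with $L$ layers and injective $F$ such that:*

1. *if $\varepsilon\notin A$, then $G_\varepsilon$ is injective on $\mathbb R^S$;*
2. *if $\varepsilon\in A$, then $G_\varepsilon$ is not injective on $B$.*

*Sketch of the proof.* By (8), the activation can be applied to a locally linear signal, and the projection then evaluates the second antiderivative of $\phi$. Finitely many samples of this function recognize the dyadic changes of variable, up to a finite ambiguity. This yields a system of equations that defines $\mathbb Z$, and hence one that defines $A$. We turn its solutions into double points of a map with one hidden layer, and realize that map with two channels. The details are in Section 5.1. ∎

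**Corollary 1.** *Under Hypotheses 1 and 2, each of the following occurs for some pencil with two layers.*

1. *No algorithm decides, given an integer $n\ge1$, whether $G_{1/n}$ is injective, either on $\mathbb R^S$ or on $B$.*
2. *$G_\varepsilon$ is injective if and only if $\varepsilon$ is irrational.*
3. *For a prescribed $k\ge2$, $G_\varepsilon$ is injective for a set of $\varepsilon$ of measure at least $1-2^{1-k}$, but for no computable $\varepsilon$.*

*Proof.* For 1, let $A$ consist of the numbers $1/n$ such that the $n$-th program halts. For 2, take $A=\mathbb Q\cap[0,1]$. For 3, we use the classical singular cover [15]. Whenever the $n$-th program, $n\ge1$, returns a rational $r$ on input $n+k$, add $[r-2^{-n-k},r+2^{-n-k}]\cap[0,1]$ to $A$. This covers all computable points and has measure at most $2^{1-k}$. ∎

**Remark 1 (Sharpness).** For $L=1$, inequality (6) shows that $G$ is injective exactly when $F$ is. In the piecewise affine cases of Section 2, the non-injective parameters of a pencil form a finite union of intervals and points. Thus, for Daubechies wavelets and rational weights, injectivity is decidable if and only if $L=1$ or the wavelet is Haar. Part 2 of Corollary 1 also rules out any semialgebraic criterion, even one with arbitrary real coefficients.

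## 4 Uniqueness and stability of inverse problems with generative models

The filters in Theorem 1 are exceptional, since generic filters satisfy the determinant condition. We now show that imposing this condition does not remove the difficulty from inverse problems.

Consider inpainting, namely the recovery of $f\in\mathcal M_\varepsilon:=G_\varepsilon(\mathbb R^S)$ from
$$\mathcal F(f)=f\,\mathbb 1_{\mathbb R\setminus J},$$
where $J$ is a bounded interval. Put $K_\varepsilon=G_\varepsilon(B)$. We call a pencil *regular* if $L=2$, $F$ is injective, the determinant condition holds, and the maps $G_\varepsilon\colon\mathbb R^S\to L^2(\mathbb R)$ are bi-Lipschitz uniformly in $\varepsilon$. A *modulus* is a continuous nondecreasing function $\omega\colon[0,\infty)\to[0,\infty)$ with $\omega(0)=0$.

**Theorem 2.** *Assume Hypotheses 1 and 2, and let $A\subset[0,1]$ be enumerable.*

1. *(Existence) There are a regular pencil and an interval $J$ such that $\mathcal F(f)=0$ has a solution in $\mathcal M_\varepsilon$ if and only if $\varepsilon\in A$.*
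2. *(Uniqueness) There are a regular pencil and an interval $J$ such that $\mathcal F$ is injective on $\mathcal M_\varepsilon$ for $\varepsilon\notin A$, and is not injective on $K_\varepsilon$ for $\varepsilon\in A$.*
3. *(Stability) Take $A=\mathbb Q\cap[0,1]$ in 2. For every modulus $\omega$ there is a residual set of $\varepsilon$ for which $\mathcal F$ is injective on $\mathcal M_\varepsilon$, but no constant $C$ satisfies*
$$\|f-f'\|_2\le C\,\omega\big(\|\mathcal F(f)-\mathcal F(f')\|_2\big),\qquad f,f'\in K_\varepsilon. \tag{9}$$

Thus even iterated logarithmic stability can fail for a linear, finite-dimensional problem with a unique solution. There is no conflict with [2, Theorem 2], which requires a $C^1$ activation and injectivity of $\mathcal F'$ on tangent spaces.

**Remark 2 (The discrete case).** If $G$ is piecewise affine and a linear map $\mathcal F$ is injective on $G(B)$, then (9) holds with $\omega(s)=s$. To see this, subdivide $B$ into polytopes on which $G$ is affine. On a product of two of them, consider the zero set of $\mathcal F(G(z)-G(z'))$. If it is empty, use compactness. Otherwise, Hoffman's inequality [11] bounds the distance to it by a multiple of $\|\mathcal F(G(z)-G(z'))\|$, and the Lipschitz map $G(z)-G(z')$ vanishes on it.

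## 5 Proofs of the main results

### 5.1 Proof of Theorem 1

The building block of the construction is
$$g(\alpha,\beta)=\int_{\mathbb R}\big(\beta-\alpha(x-\mu)\big)_+\phi(x)\,dx,\qquad \rho(s)=g(1,s).$$
The function $g$ is positively homogeneous, $g(0,\beta)=\beta_+$, and
$$g(\alpha,\beta)=0\qquad\text{if }\beta\le-(q+|\mu|)|\alpha|. \tag{10}$$
Moreover $\rho\in C^1(\mathbb R)$, and $\rho''=\phi(\cdot+\mu)$ in the sense of distributions.

Let $U\subset C^1([0,1])$ be the span of
$$1,\qquad x-\mu,\qquad \rho(x-\mu+r)\quad(r=0,\dots,q-1).$$
Choose a basis of $U$ among these functions and arrange it in a column vector $\Theta$. The first two parts of the next lemma are a form of the local linear independence of Lemarié and Malgouyres [17].

**Lemma 1.**

1. *For $k\ge0$ and $0\le m<2^k$ there is an invertible matrix $T_{k,m}$ such that $\Theta(2^{-k}(m+x))=T_{k,m}\Theta(x)$ for $x\in[0,1]$.*
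2. *The components of $\Theta$ are linearly independent on every open subinterval of $[0,1]$.*
3. *$\Theta$ is not real analytic on any open subinterval of $[0,1]$.*

*Proof.* Set $\Phi(x)=(\phi(x+r))_{r=0}^{q-1}$ on $[0,1]$. By (1), for $i=0,1$ we have $\Phi(\frac{x+i}2)=M_i\Phi(x)$ a.e., where $M_i=(h_{2r+i-p})_{r,p=0}^{q-1}$.

Suppose $M_iv=0$, and let $v(\zeta)=\sum_{p<q}v_p\zeta^p$. The polynomial $hv$ has degree at most $2q-1$, and all its coefficients of parity $i$ vanish. Therefore $h(\zeta)v(\zeta)=\pm h(-\zeta)v(-\zeta)$. By (2) and $h_0\neq0$, the polynomials $h(\zeta)$ and $h(-\zeta)$ are coprime, so $h(-\zeta)$ divides $v$. Comparing degrees gives $v=0$. Hence $M_i$ is invertible.

The space $U$ consists of the functions whose second derivative is a combination of the components of $\Phi$. It follows that $f\mapsto f(\frac{\cdot+i}2)$ maps $U$ into itself, and is surjective both on the affine functions and modulo them. It is thus an automorphism of $U$, and 1 follows by iteration. Every open interval contains a closed dyadic interval, which gives 2.

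Suppose 3 fails. By 1, $\Theta$ extends analytically to a neighborhood of $[0,1]$. Then $\phi(x)$ and $\phi(q-x)$ agree a.e. on $[0,1]$ with functions analytic on that neighborhood. Neither is zero, by minimality of $[0,q]$. Equation (1) gives
$$\phi(x/2)=h_0\phi(x),\qquad \phi(q-x/2)=h_q\phi(q-x)\qquad\text{a.e. on }[0,1].$$
Comparing Taylor coefficients, we find $\phi(x)=cx^n$ and $\phi(q-x)=c'x^{n'}$ with $cc'\ne0$. Therefore
$$\int_{\mathbb R}\phi(x)\phi(x+q-1)\,dx=cc'\int_0^1x^n(1-x)^{n'}dx\ne0.$$
Since $q\ge2$, this contradicts orthogonality. ∎

We next show that finitely many samples leave room for only finitely many self-similarities of moderate size. Fix $\xi\in[0,\frac12]$ with $\xi-\mu\in\mathbb Q$, and set
$$\mathcal D_n=2^{-n}\mathbb Z\cap[0,\tfrac12],\qquad \Delta=\{(\gamma,\delta):\tfrac18\le\gamma\le\tfrac14,\ 0\le\delta\le\tfrac12-\gamma\}.$$
Let $Z_n$ be the set of $(\gamma,\delta)\in\Delta$ for which some real matrix $T$ satisfies
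$$\Theta\Big(\frac{e-\delta}\gamma\Big)=T\,\Theta(\xi+e)\qquad\text{for all }e\in\mathcal D_n\cap[\delta,\delta+\gamma].$$

**Lemma 2.** *The set $Z_n$ is finite for some $n$.*

*Proof.* The sets $Z_n$ decrease and $\Delta$ is compact. It therefore suffices to show that each $p_0=(\gamma_0,\delta_0)\in\Delta$ has a neighborhood containing at most one point of $Z_n$, for some $n$.

Choose a nondegenerate compact interval $I$ and an open neighborhood $O\subset\mathbb R^2$ of $p_0$ such that $I\subset(\delta,\delta+\gamma)$ for all $p=(\gamma,\delta)\in O$. For $f\in U$ and $e\in I$, put $f_p(e)=f((e-\delta)/\gamma)$. Let
$$W=\{f(\xi+\cdot)|_I:f\in U\}.$$
Let $\Lambda$ be the set of functionals that vanish on $W$ and are finite linear combinations of evaluations at dyadic rationals of $I$.

A continuous function $w$ annihilated by $\Lambda$ belongs to $W$, because these evaluations span the dual of the finite-dimensional space $W+\mathbb Rw$. For $\lambda\in\Lambda$ and $f\in U$, the function $p\mapsto\lambda(f_p)$ is of class $C^1$ on $O$. It vanishes on $Z_n\cap O$ as soon as $\mathcal D_n$ contains the nodes of $\lambda$.

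If $\lambda(f_{p_0})\ne0$ for some $\lambda$ and $f$, then a neighborhood of $p_0$ misses $Z_n$ for large $n$. Otherwise, $f\mapsto f_{p_0}$ maps $U$ into $W$. This map is injective by Lemma 1, and $\dim W\le\dim U$, so it is onto.

In this second case, we claim that the gradients at $p_0$ of the functions $\lambda(f_p)$ span $\mathbb R^2$. If not, they are all orthogonal to some $(\dot\gamma,\dot\delta)\ne0$. The derivative of $f_p(e)$ in this direction is
$$-\gamma_0^{-1}(\dot\gamma x+\dot\delta)f'(x),\qquad x=\frac{e-\delta_0}{\gamma_0}.$$
As a function of $e$, it is continuous and annihilated by $\Lambda$. So it belongs to $W$, and equals $\tilde f_{p_0}$ for some $\tilde f\in U$. Consequently, there is a constant matrix $M$ such that
$$(\dot\gamma x+\dot\delta)\,\Theta'(x)=M\Theta(x)$$
on an interval. Solutions of this system are analytic wherever $\dot\gamma x+\dot\delta\ne0$. This contradicts Lemma 1 and proves the claim.

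By the inverse function theorem, two of the functions $\lambda(f_p)$ have $p_0$ as their only common zero in some neighborhood of $p_0$. For large $n$, that neighborhood contains no other point of $Z_n$. ∎

We call a subset of a Euclidean space *existential* if it is a coordinate projection of the real solution set of finitely many equations of the forms
$$\sum_ir_iw_i=r\quad(r_i,r\in\mathbb Q),\qquad w_iw_j=w_l,\qquad \rho(w_i)=w_j. \tag{11}$$
This class is closed under finite intersections, products and projections. With auxiliary variables, it allows all polynomial equations and inequalities over $\mathbb Q$ in the variables and the values of $\rho$. For the inequalities, write $w\ge0$ as $w=v^2$ and $w>0$ as $wv^2=1$.

**Proposition 1.** *The set $\mathbb Z$ is existential.*

*Proof.* Fix $n$ as in Lemma 2. Let $\mathcal R$ be the set of pairs $(\alpha,\beta)$ with $\alpha>0$ and $0\le\beta\le\frac{1-\alpha}2$ for which some matrix $T$ satisfies
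$$\Theta(\xi+\beta+\alpha e)=T\,\Theta(\xi+e),\qquad e\in\mathcal D_n.$$
Since $\xi-\mu$ is rational, $\mathcal R$ is existential. So is
$$Y=\Big\{\frac{\beta-\beta'}\alpha:(\alpha,\beta),(\alpha,\beta')\in\mathcal R\Big\}.$$

*Step 1: $\mathbb Z\subset Y$.* Take $\alpha=2^{-k}$ and $\beta=2^{-k}(m+\xi)-\xi$, where $m$ is an integer with
$$(2^k-1)\xi\le m\le(2^k-1)(\xi+\tfrac12).$$
Then $(\alpha,\beta)\in\mathcal R$, with $T=T_{k,m}$. As $k$ grows, every integer occurs as a difference of two admissible values of $m$.

*Step 2: $Y$ lies in finitely many arithmetic progressions.* Let $(\alpha,\beta)\in\mathcal R$. Choose $k$ so that $\gamma:=2^{-k}/\alpha\in(\frac18,\frac14]$, and note that $\gamma$ depends only on $\alpha$. The interval $\xi+\beta+[0,\frac\alpha2]\subset[0,1]$ has length at least $2^{1-k}$, so it contains some $2^{-k}[m,m+1]$. Define $\delta$ by
$$\frac{\xi+\beta}\alpha=\gamma m-\delta.$$
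Then $(\gamma,\delta)\in\Delta$, and
$$\xi+\beta+\alpha e=2^{-k}\Big(m+\frac{e-\delta}\gamma\Big).$$
By Lemma 1, $(\gamma,\delta)\in Z_n$, with matrix $T_{k,m}^{-1}T$. Applying the same argument to $(\alpha,\beta')$, we obtain
$$\frac{\beta-\beta'}\alpha\in\gamma\mathbb Z+\delta'-\delta,\qquad(\gamma,\delta),(\gamma,\delta')\in Z_n.$$
As $Z_n$ is finite, $Y\subset\bigcup_{i=1}^s(\gamma_i\mathbb Z+\delta_i)$ for some $s$ and some real numbers $\gamma_i>0$ and $\delta_i$.

*Step 3: removing the extra points.* The set
$$Y'=\{y:p(y+r)\in Y\text{ for all }p,r\in\{0,\dots,s\}\}$$
is existential and contains $\mathbb Z$. Let $y\in Y'$. For each $r$, two values of $p$ give points in the same progression, so $s!\,(y+r)\in\gamma_{i(r)}\mathbb Z$ for some $i(r)$. Two distinct values $r,r'$ have the same index $i$. Then $0\ne s!\,(r-r')\in\gamma_i\mathbb Z$, so $\gamma_i$ is rational.

Let $N_0$ be $s!$ times a common denominator of those $\gamma_i$ that are rational. We have shown that $N_0\mathbb Z\subset N_0Y'\subset\mathbb Z$. Therefore $\mathbb Z=N_0Y'+\{0,\dots,N_0-1\}$, which is existential. ∎

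We shall use the following theorem of Davis, Putnam, Robinson and Matiyasevich.

**Theorem 3** (see [10]). *Every recursively enumerable subset of $\mathbb Z^n$ is a coordinate projection of the set of integer zeros of a polynomial with integer coefficients.*

We call a map *shallow* if each component is a finite rational linear combination of terms $g(\ell,\ell')$, where $\ell$ and $\ell'$ are affine functions with rational coefficients. It is *homogeneous* if all these functions are linear. Since $g(0,\ell)=\ell_+$, the functions $\ell$, $\ell_+$ and $|\ell|$ are shallow.

Squares are also available on bounded sets. Fix an integer $R_0\ge q+|\mu|+2$, and put
$$\operatorname{sq}(\alpha,\beta)=\sum_{|m|\le R_0}\big[g(\alpha,\beta-m\alpha)+g(\alpha,-\beta-m\alpha)-2g(\alpha,-m\alpha)\big].$$
The function $\operatorname{sq}(1,\cdot)$ is even and vanishes at $0$. By the partition of unity, its second derivative equals $2$ on $(-2,2)$. Hence
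$$\operatorname{sq}(\alpha,\beta)=\beta^2/\alpha\qquad\text{if }\alpha>0\text{ and }|\beta|\le2\alpha. \tag{12}$$

**Lemma 3.** *Let $A\subset[0,1]$ be enumerable. There is a homogeneous shallow map $E$ of $y=(y_0,\dots,y_k)$ such that a number $\varepsilon\in[0,1]$ belongs to $A$ if and only if some $y$ satisfies*
$$E(y)=0,\qquad\|y\|_\infty\le y_0=1,\qquad y_1>0,\qquad y_2=\varepsilon. \tag{13}$$

*Proof.* We have $\varepsilon\in A$ if and only if $n_1\le n_3\varepsilon\le n_2$ for some triple in a recursively enumerable set of integer triples with $n_3>0$. By Theorem 3 and Proposition 1, $A$ is existential. Write it as the projection onto $w_3$ of the solution set of a system (11) in the variables $w_3,\dots,w_k$.

Put $\pi_{ij}(y)=\frac14\big[\operatorname{sq}(y_0,y_i+y_j)-\operatorname{sq}(y_0,y_i-y_j)\big]$. To the three kinds of equations in (11) we associate the components
$$\sum_ir_iy_i-ry_1,\qquad\pi_{ij}(y)-\pi_{1l}(y),\qquad g(y_1,y_i)-y_j.$$
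The last component of $E$ is $\pi_{12}(y)-y_3$.

Assume $\|y\|_\infty\le y_0=1$ and $y_1>0$. By (12), $\pi_{ij}(y)=y_iy_j$. Thus $E(y)=0$ means that the numbers $w_i=y_i/y_1$ solve the system and $w_3=y_2$. So (13) implies $\varepsilon\in A$. Conversely, a solution $w$ with $w_3=\varepsilon$ gives a solution of (13) once $y_1>0$ is small enough. ∎

The next lemma turns the solutions of (13) into double points. The strict inequality $y_1>0$ becomes the requirement that the two points be distinct.

**Lemma 4.** *Let $A\subset[0,1]$ be enumerable. There is a shallow map $H(z,\varepsilon)$, $z\in\mathbb R^{k+2}$, such that $H(\cdot,\varepsilon)$ is injective for $\varepsilon\in[0,1]\setminus A$, and is not injective on $[-1,1]^{k+2}$ for $\varepsilon\in A$.*

*Proof.* Write $z=(x,t)$ with $x=(x_0,\dots,x_k)$. Given a homogeneous shallow map $f(x)$, define $f^\sharp(x,t)$ by replacing each term $g(\ell(x),\ell'(x))$ with
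$$g\big(\ell(x),\,\ell'(x)+\kappa(t-x_0)\big).$$
Here $\kappa$ is an integer such that $|\ell'(x)|+(q+|\mu|)|\ell(x)|\le2\kappa\|x\|_\infty$ for all terms. By (10),
$$f^\sharp(x,t)=f(x),\qquad f^\sharp(x,-t)=0\qquad\text{whenever }\|x\|_\infty\le x_0=t. \tag{14}$$
We apply this to the map $E$ of Lemma 3, and to $x_i=g(0,x_i)-g(0,-x_i)$ for $i=1,2$. The components of $H$ are:

- (a) $x_0,\dots,x_k$ and $|t|$;
- (b) $(t-1)_+$, $(t-x_0)_+$, and $|x_i+2t|-|x_i+t|$ for $i=0,\dots,k$;
- (c) $E^\sharp(x,t)$;
- (d) $\operatorname{sq}(1,x_0+t)-4x_1^\sharp$ and $\operatorname{sq}(1,\varepsilon+t)-4x_2^\sharp$.

Two distinct points have the same components (a) exactly when they are $(x,t)$ and $(x,-t)$ with $t>0$. We compare the other components at such a pair.

The first two components in (b) agree if and only if $t\le1$ and $t\le x_0$. For the remaining ones, the difference of the two values is
$$2\operatorname{sgn}(x_i)\big(\min(|x_i|,2t)-\min(|x_i|,t)\big),$$
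which vanishes if and only if $|x_i|\le t$. Thus the components (b) agree if and only if
$$\|x\|_\infty\le x_0=t\le1.$$
Under this condition, (12) and (14) show that the differences in (c) and (d) are
$$E(x),\qquad4(t^2-x_1),\qquad4(\varepsilon t-x_2).$$
Therefore $H(x,t,\varepsilon)=H(x,-t,\varepsilon)$ if and only if $y=x/t$ satisfies (13) and $y_1=t$. Every solution $y$ of (13) arises in this way, from the points $(y_1y,\pm y_1)\in[-1,1]^{k+2}$. The result follows from Lemma 3. ∎

It remains to fit a shallow map into the architecture of Section 2.

**Lemma 5.** *Let $H\colon\mathbb R^n\times[0,1]\to\mathbb R^r$ be shallow, and let $L\ge2$. There are a continuous map $X\colon\mathbb R^n\times[0,1]\to\mathbb R^R$, a rational matrix $C$ with $H=CX$, and a pencil with $L$ layers and injective $F$, such that*
$$G_\varepsilon(z,v)=\Gamma\big(X(z,\varepsilon)-v,\ Cv\big),\qquad(z,v)\in\mathbb R^n\times\mathbb R^R, \tag{15}$$
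*where $\Gamma$ is injective and $\Gamma(0)=0$.*

*Proof.* We first build a sequence $u=u(z,\varepsilon)$. For each term $g(\ell,\ell')$ of $H$, reserve two new disjoint blocks of $2q-1$ consecutive indices, centered at $m$ and $m'$. Set
$$u_{m+i}=\ell'-i\ell,\qquad u_{m'+i}=-u_{m+i},\qquad|i|<q.$$
By (8), $\sum_{|i|<q}u_{m+i}\phi(x-i)=\ell'-\ell\cdot(x-\mu)$ a.e. on $[0,q]$. Since $\sigma(s)+a\sigma(-s)=(1-a^2)s_+$, formula (3) gives
$$g(\ell,\ell')=\frac{(\Sigma u)_m+a(\Sigma u)_{m'}}{1-a^2}.$$
Let $n$ further entries of $u$ be $z_1,\dots,z_n$, and let all others vanish. For large $R$, we can place the entries used in $\{q,\dots,R-q\}$. Then $X:=\Sigma u$ is supported in $\{1,\dots,R\}$, and $H=CX$ for a matrix $C$, which is rational by Hypothesis 2.

For $v\in\mathbb R^R$, let $w$ be the sequence supported in $\{1,\dots,R+r\}$ with entries $(v,-Cv)/(1+a)$. Put $Q=R+r+q$. Define the first two channels of the fully connected layer by
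$$u^1=u+\zeta^Qw-\zeta^{2Q}w,\qquad u^2=u-\zeta^Qw.$$
Their entries are rational affine functions of $(z,v,\varepsilon)$, so $\varepsilon$ enters only through the bias. The linear part $F$ is injective.

Connect these channels to the first channel of layer $2$ by the filters
$$d_1(\zeta)=-1,\qquad d_2(\zeta)=1+\zeta^{2Q}. \tag{16}$$
By (7), that channel equals $2^{-j_1/2}\eta(\zeta)N(\zeta^2)$ before the activation, where $N=(1+\zeta^Q)\Sigma u^2-\Sigma u^1$. By (5) and (4),
$$
\begin{aligned}
N&=(1+\zeta^Q)\big(\Sigma u+\zeta^Q\Sigma(-w)\big)-\Sigma u-\zeta^Q\Sigma w-\zeta^{2Q}\Sigma(-w)\\
&=\zeta^Q\big(\Sigma u-(1+a)w\big).
\end{aligned}
$$
Up to a shift, the entries of $N$ are $(X-v,Cv)$.

Set $d^l_{1,1}=1$ for $l\ge3$, and set all remaining first-layer channels, filters and biases to zero. The output is then obtained from $N$ by composing the maps $\Sigma$ and $f(\zeta)\mapsto2^{-j/2}\eta(\zeta)f(\zeta^2)$. These are injective and fix $0$. ∎

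*Proof of Theorem 1.* Apply Lemma 5 to the map of Lemma 4. By (15), $G_\varepsilon(z,v)=G_\varepsilon(z',v')$ if and only if
$$v-v'=X(z,\varepsilon)-X(z',\varepsilon)\qquad\text{and}\qquad H(z,\varepsilon)=H(z',\varepsilon).$$
If $\varepsilon\notin A$, this forces $z=z'$ and then $v=v'$.

If $\varepsilon\in A$, choose distinct $z,z'\in[-1,1]^{k+2}$ with $H(z,\varepsilon)=H(z',\varepsilon)$. The points $(z,X(z,\varepsilon))$ and $(z',X(z',\varepsilon))$ have the same image. Since $X$ is continuous, they lie in a bounded set independent of $\varepsilon$. Multiplying $F$ by a large integer rescales these points into $B$. ∎

**Remark 3 (The ReLU).** Theorem 1 also holds for $a=0$, with $\mathbb R^S$ replaced by $B$ in part 1. We used $a>0$ only for the injectivity of $\Sigma$ in layers $2,\dots,L$. For latent vectors in $B$, the signals $f$ entering such an activation are uniformly bounded and have a common compact support. Choose, layer by layer, a bias $b^l$ equal to a large integer on a long block of indices. Then $\Sigma(f+b^l)=f+\Sigma b^l$, which is injective in $f$.

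### 5.2 Proof of Theorem 2

We first show that inpainting can hide the part of the output that makes a generator injective.

**Proposition 2.** *Let $(G_\varepsilon)$ be a pencil with $L=2$, injective $F$ and zero second bias. There are a regular pencil $(G^*_\varepsilon)$, a bounded interval $J$ and a translation $\tau$ such that $\mathcal F\circ G^*_\varepsilon=\tau\circ G_\varepsilon$ for all $\varepsilon$.*

*Proof.* Keep the first layer, with channels $u^1,u^2$, and replace the filters by
$$d_1^*=1+\zeta^Pd_1,\qquad d_2^*=\zeta+\zeta^Pd_2,\qquad P\ge2.$$
The matrix in the determinant condition is now the identity. By (7), the input of the last activation is the old input shifted by $P$, plus
$$2^{-j_1/2}\eta(\zeta)\big[(\Sigma u^1)(\zeta^2)+\zeta\,(\Sigma u^2)(\zeta^2)\big]. \tag{17}$$
Both (17) and the old input are supported in a fixed finite set. For large $P$, (5) therefore gives
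$$G^*_\varepsilon=G^0_\varepsilon+\tau\circ G_\varepsilon,$$
where $G^0_\varepsilon$ is $\Sigma$ applied to (17) and $\tau$ is translation by $2^{-j_2}P$. Enlarging $P$ if needed, the first term is supported in a fixed bounded interval $J$ and the second outside it. This proves the identity.

The maps $G^*_\varepsilon$ are uniformly Lipschitz. For the lower bound it suffices to consider $G^0_\varepsilon$, because the two supports are disjoint. Now $F$ is injective, both activations satisfy (6), and the interleaving in (17) is an isometry. Multiplication by $\eta$ is injective, hence bounded below on the finite-dimensional space involved. So $G^0_\varepsilon$ has a lower Lipschitz bound independent of $\varepsilon$. ∎

*Proof of Theorem 2.*

*Step 1: existence.* With $E$ from Lemma 3, consider the shallow map
$$H(y,\varepsilon)=\Big(E(y),\ y_1-1,\ y_3-\varepsilon,\ \big((y_i-y_0)_+,\,(-y_i-y_0)_+\big)_{i=0}^k\Big).$$
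If $H(y,\varepsilon)=0$, then $\|y\|_\infty\le y_0$ and $y_0\ge1$. The last component of $E$ gives $y_2/y_0=\varepsilon$, so $y/y_0$ satisfies (13). Conversely, if $y$ satisfies (13), then $H(y/y_1,\varepsilon)=0$. Thus $H(\cdot,\varepsilon)$ has a zero if and only if $\varepsilon\in A$. By (15), the same holds for the two-layer pencil that Lemma 5 associates with $H$. Now apply Proposition 2.

*Step 2: uniqueness.* Apply Proposition 2 to the pencil constructed for Theorem 1 with $L=2$. Since $G^*_\varepsilon$ is injective, $\mathcal F$ is injective on the image under $G^*_\varepsilon$ of a latent set exactly when $G_\varepsilon$ is injective on that set.

*Step 3: stability.* Fix $C\in\mathbb N$. Since $G^*_\varepsilon(z)$ is continuous in $\varepsilon$ and $\omega$ is continuous, the set of $\varepsilon$ for which (9) holds is closed. By Step 2 and $\omega(0)=0$, it contains no rational number, so it is nowhere dense. The union of these sets over $C$, together with $\mathbb Q$, is meagre. Every $\varepsilon\in[0,1]$ outside this union has the required properties. ∎

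## 6 Conclusions

We have shown that the injectivity of a two-layer CGNN with the leaky ReLU is undecidable as soon as the wavelet has two vanishing moments. The same holds for existence and uniqueness in inpainting with a bi-Lipschitz CGNN prior, and uniqueness carries no prescribed modulus of stability. The sufficient conditions of [2] therefore cannot be completed to an algorithmic criterion for the injectivity of the whole network.

These results concern the exact function-space model. Every implementation with finitely many upsampling steps is piecewise affine, so these phenomena appear only in the limit. Since Lemma 2 uses compactness, we obtain no explicit bound on the latent dimension or on the filter length. It would be interesting to compute one for the Daubechies wavelet with four coefficients.

Two cases remain open. For non-Haar wavelets with a single vanishing moment, we can no longer feed linear functions into the activation. For smooth activations, we lose the homogeneity that lets us encode arbitrarily large integers in a bounded latent set.

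## References

[1] G. S. Alberti, Á. Arroyo and M. Santacesaria. Inverse problems on low-dimensional manifolds. *Nonlinearity* 36, 2023.

[2] G. S. Alberti, M. Santacesaria and S. Sciutto. Continuous generative neural networks: a wavelet-based architecture in function spaces. arXiv:2205.14627.

[3] A. Bora, A. Jalal, E. Price and A. G. Dimakis. Compressed sensing using generative models. *ICML*, 2017.

[4] O. Bournez, J. Cohen and A. Wurm. Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification. arXiv:2611.02840.

[5] I. Daubechies. *Ten Lectures on Wavelets*. SIAM, 1992.

[6] V. Froese, M. Grillo and M. Skutella. Complexity of injectivity and verification of ReLU neural networks. arXiv:2405.19805.

[7] T. Furuya, M. Puthawala, M. Lassas and M. V. de Hoop. Globally injective and bijective neural operators. arXiv:2306.03982.

[8] T. Hankala, M. Hannula, J. Kontinen and J. Virtema. Complexity of neural network training and ETR: extensions with effectively continuous functions. *AAAI*, 2024.

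[9] P. Hieronymi and E. Walsberg. On continuous functions definable in expansions of the ordered real additive group. arXiv:1709.03150.

[10] Yu. V. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[11] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.

[12] O. Isac, Y. Zohar, C. Barrett and G. Katz. DNN verification, reachability, and the exponential function problem. arXiv:2305.06064.

[13] T. Jolivet and J. Kari. Undecidable properties of self-affine sets and multi-tape automata. arXiv:1401.0705.

[14] G. Katz, C. Barrett, D. Dill, K. Julian and M. Kochenderfer. Reluplex: an efficient SMT solver for verifying deep neural networks. *CAV*, 2017.

[15] G. Kreisel and D. Lacombe. Ensembles récursivement mesurables et ensembles récursivement ouverts ou fermés. *C. R. Acad. Sci. Paris* 245, 1957.

[16] H. J. Landau and W. L. Miranker. The recovery of distorted band-limited signals. *J. Math. Anal. Appl.* 2, 1961.

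[17] P. G. Lemarié and G. Malgouyres. Support des fonctions de base dans une analyse multi-résolution. *C. R. Acad. Sci. Paris Sér. I* 313, 1991.

[18] M. Puthawala, K. Kothari, M. Lassas, I. Dokmanić and M. de Hoop. Globally injective ReLU networks. *J. Mach. Learn. Res.* 23, 2022.

[19] D. Richardson. Some undecidable problems involving elementary functions of a real variable. *J. Symbolic Logic* 33, 1968.

[20] H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *J. Comput. System Sci.* 50, 1995.

[21] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.
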